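\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{The Exact Rate of Signal Alignment in ReLU Networks of Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomly initialized ReLU networks map different inputs to almost parallel signals. This effect is known exactly for one finite layer, and its accumulation has been described for depths at most proportional to the width. We determine it at every depth $L$, for Gaussian networks without biases whose width $N$ exceeds a constant. We give explicit formulas for the average cosine distance and for every moment of order $p>1/2$ of the angle between two signals. Their relative error is $O(\log m/m)$, where $m=\min\{N,L\}$, and no relation between $N$ and $L$ is assumed. At fixed width, all these quantities are of exact order $L^{-3/2}\Lambda_N^L$, where $\Lambda_N$ is a finite sum of ratios of Gamma functions. The average cosine distance thus decays about eight times more slowly than has been predicted for a typical network. We also find the angle distribution of the rare networks that dominate the average.
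\end{abstract}

\section{Introduction}

A deep network is hard to train if its last layers barely distinguish the inputs at initialization. For rectified linear units (ReLUs), the weight variance of He et al.~\cite{he} keeps the average squared signal norm constant, but it has no influence on the angle $\theta_L$ between two signals at depth $L$. Mean field theory follows this angle at infinite width \cite{cho,poole,schoenholz} and gives $1-\cos\theta_L\sim 9\pi^2/(2L^2)$ \cite{hayou}.

Burkholz and Dubatovka \cite{bd} removed the assumption of infinite width. Their main result, Theorem~5, gives the mean and the law of the scalar product of two signals after one layer of width $N$, given the previous layer. From it, they argue that the average cosine similarity rises to $1$ with depth, without obtaining a rate. The signal of a single input is now well understood at any depth \cite{haninnica,zvp}. For two inputs, Buchanan et al.~\cite{bgw} prove concentration of the angle in networks that are much wider than deep. Matzberger and Prochno \cite{mp} confirm the mean field asymptotics in probability for antipodal inputs when $L=o(N)$. Li and Nica \cite{linica}, building on \cite{lnr}, derive a diffusion limit when $L/N$ tends to a constant. Jakub and Nica \cite{jn} expand the one-layer mean and variance of $\log\sin^2\theta$ in $1/N$. By iterating the expansion, they predict that $1-\cos\theta_L$ typically decays like $e^{-2L/N}$.

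These results leave the average cosine similarity of a deep network of given width undetermined. An error of order $N^{-2}$ per layer eventually changes the answer by an exponential factor. Moreover, the average turns out to be dominated by exponentially rare networks, which a limit in distribution does not control.

In this article, we compute this average at all depths. For every $N$ above an absolute constant, every $L\ge1$ and every input angle $\theta_0\in(0,\pi]$, we prove
\begin{equation}\label{eq:cos}
1-\E\cos\theta_L=\frac{9\pi^2}{N^2}\,\Lambda_N^L\int_0^\infty \xi\Big(\xi^2+\frac14\Big)\tanh(\pi\xi)\,e^{-\xi^2L/N}\,d\xi\;\Big(1+O\Big(\frac{\log m+1/\theta_0}{m}\Big)\Big),
\end{equation}
where $m=\min\{N,L\}$, the implied constant is absolute, and
\begin{equation}\label{eq:Lambda}
\Lambda_N=2^{-N}\sum_{k=2}^N\binom Nk\frac{\Gamma(\frac k2-\frac14)^2}{\Gamma(\frac k2)\,\Gamma(\frac{k-1}2)}=1-\frac1{4N}+O(N^{-2}).
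\end{equation}
The error is relative, and it stays small when $L\to\infty$ at a fixed large width. We therefore obtain the exact exponential rate and the polynomial correction $L^{-3/2}$. Theorem~\ref{thm:main} extends the formula to all moments of order $p>1/2$.

Decay of the form $L^{-3/2}\Lambda^L$ is familiar from random matrix products \cite{bougerol}, weakly subcritical branching processes in random environment \cite{gkv}, and exponential functionals of L\'evy processes \cite{pps}. From these areas we borrow exponential tilting and the idea of comparing with linear fractional maps \cite{agresti}. The new ingredient is a two-sided comparison of the ReLU transition operator with a solvable operator, whose error does not grow with depth.

\section{Angle propagation through Gaussian ReLU ensembles}

\subsection{Background and notation}

We consider networks
\[
\mathbf x^{(l)}=\phi\big(\mathbf W^{(l)}\mathbf x^{(l-1)}\big),\qquad \phi(x)=\max\{0,x\},\qquad l=1,\dots,L,
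\]
with $N\ge2$ neurons in each layer $l\ge1$ and independent weights $w^{(l)}_{ij}\sim\mathcal N(0,\sigma_{w,l}^2)$. The input dimension and the variances $\sigma_{w,l}^2>0$ are arbitrary. For two nonzero inputs, $\theta_l$ denotes the angle between their signals in layer $l$. We put $\theta_l=0$ if one of the signals vanishes. Corollary~\ref{cor:cos} also covers the alternative of conditioning on nonzero signals.

By rotation invariance and homogeneity, $(\theta_l)$ is a Markov chain that does not depend on the variances. Given $\theta_0=\theta$, the next angle is distributed as the angle between the two vectors
\begin{equation}\label{eq:step}
\phi\big(\cos(\theta/2)\,\mathbf g\pm\sin(\theta/2)\,\mathbf h\big),
\end{equation}
where $\mathbf g,\mathbf h$ are independent standard Gaussian vectors in $\R^N$. The state $0$ is absorbing, and $\theta_l\le\pi/2$ for $l\ge1$. The transition operator is $PF(\theta)=\E(F(\theta_1)\mid\theta_0=\theta)$. Functions $F$ on $(0,\infty)$ are always extended by $F(0)=0$.

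The mean scalar product in \cite[Theorem~5]{bd} and \cite{cho} corresponds to the mean field angle map $\psi$, given by
\begin{equation}\label{eq:psi}
\cos\psi(\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}.
\end{equation}
On $(0,\pi/2]$ we have $0<\psi(\theta)<\theta$ and $\psi(\theta)=\theta-\beta\theta^2+O(\theta^3)$, where $\beta=1/(3\pi)$. We abbreviate $\Lambda=\Lambda_N$, $\kappa=\beta N$ and $D=\theta\frac{d}{d\theta}$. The symbol $\asymp$ means that a ratio lies between two positive constants. All proofs are in the supplementary material.

\subsection{General functions of the angle}

We begin with infinitesimal angles. Let $I=\{i:g_i>0\}$ be the set of active neurons and $K=|I|$. As $\theta\to0$ in \eqref{eq:step}, the ratio $\theta_1/\theta$ converges almost surely to
\[
R=\frac{\operatorname{dist}(\mathbf h_I,\R\mathbf g_I)}{|\mathbf g_I|},\qquad\text{with }R=0\text{ if }K\le1 .
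\]
Given $K=k\ge2$, this is a ratio $\chi_{k-1}/\chi_k$ of independent chi variables. In particular, $\E R^2=\infty$. By Fatou's lemma, one layer therefore \emph{lowers} the average cosine similarity of sufficiently close inputs, at every finite width. Alignment cannot be deduced by iterating a bound on the mean cosine.

The law of $R$ has an exact description in terms of Brownian motion. It rests on the known fact that log-ratios of Gamma variables are normal mixtures \cite{bks}. Throughout, $B$ is a Brownian motion with $B_0=0$ and $\operatorname{Var}B_t=2t$, and $A_t=\int_0^te^{B_s}ds$.

\begin{prop}\label{prop:clock}
The expansion in \eqref{eq:Lambda} holds. There is a random time $\tau>0$, independent of $B$, such that for all measurable $F\ge0$ with $F(0)=0$,
\begin{equation}\label{eq:sub}
\E F(R)=\Lambda\,\E\big[e^{-B_\tau/2}F(e^{B_\tau})\big].
\end{equation}
For each fixed $r\ge1$, as $N\to\infty$,
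\[
\E(N\tau)=1+O(N^{-1}),\quad \|N\tau-1\|_r=O(N^{-1/2}),\quad \E(N\tau)^{-r}=O(1),\quad \E e^{2\tau}=O(1).
\]
\end{prop}

At positive angles, a layer also contracts by about the factor $(1+\beta\theta)^{-1}$. Since $\kappa A_\tau$ is close to $\beta$, we compare the operators
\[
P_\delta F(\theta)=(1+\beta\theta)^\delta PF(\theta),\qquad
Q_\delta F(\theta)=\Lambda\,\E\Big[e^{-B_\tau/2}(1+\kappa\theta A_\tau)^\delta F\Big(\frac{\theta e^{B_\tau}}{1+\kappa\theta A_\tau}\Big)\Big].
\]
The auxiliary parameter $\delta\ge0$ will absorb the errors. The operator $Q=Q_0$ is a reweighted angle version of the diffusion in \cite{linica}, run for the random time $\tau$. This time makes its linearization at $\theta=0$ exact at finite $N$.

The powers of $Q_\delta$ are explicit. Let $T=T_n$ be a sum of $n$ independent copies of $\tau$, independent of $B$. We have $A_{t+s}=A_t+e^{B_t}A'_s$, where $A'$ is built from the increments of $B$ after $t$. Induction on $n$ gives
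\begin{equation}\label{eq:Qn}
Q_\delta^nF(\theta)=\Lambda^n\,\E\Big[e^{-B_T/2}(1+\kappa\theta A_T)^\delta F\Big(\frac{\theta e^{B_T}}{1+\kappa\theta A_T}\Big)\Big].
\end{equation}

We call a nondecreasing $C^3$ function $F:(0,\infty)\to(0,\infty)$ \emph{$b$-admissible} if $|D^jF|\le bF$ for $j=1,2,3$ and $F(r\theta)\le N^br^{3/4}F(\theta)$ for all $r\ge1$ and $\theta>0$.

\begin{prop}\label{prop:compare}
For every $b\ge1$ there are constants $C,N_*$ with the following property. Let $N\ge N_*$ and $\eta=C/N$. For all $b$-admissible $F$, $\delta\in[0,1/40]$, $\theta\in(0,\pi/2]$ and $n\ge1$,
\[
P_\delta^nF(\theta)\le e^{C\theta}\,Q_{\delta+\eta}^nF(\theta),\qquad
Q_\delta^nF(\theta)\le e^{C\theta}\,P_{\delta+\eta}^nF(\theta).
\]
\end{prop}

The constants do not depend on the number of layers. Apart from the factor $e^{C\theta}$, the whole accumulated error is a shift by $O(1/N)$ of one exponent in \eqref{eq:Qn}.

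\subsection{Moments and cosine similarity}

We now specialize to powers of the angle. For $p>1/2$, define
\[
M_p(N,L)=\Big(\frac{3\pi}N\Big)^p\Lambda_N^L\;\frac{2}{\pi\Gamma(p)}\int_0^\infty\big|\Gamma(p-\tfrac12+i\xi)\big|^2\,\xi\sinh(\pi\xi)\,e^{-\xi^2L/N}\,d\xi .
\]

\begin{thm}\label{thm:main}
For every $p>1/2$ there are constants $C,N_*$, depending only on $p$, such that for all $N\ge N_*$, $L\ge1$ and $\theta_0\in(0,\pi]$,
\begin{equation}\label{eq:main}
\left|\frac{\E\,\theta_L^p}{M_p(N,L)}-1\right|\le C\,\frac{\log m+1/\theta_0}{m},\qquad m=\min\{N,L\}.
\end{equation}
Furthermore, $\E\theta_L^p\le CM_p(N,L)$ and, with constants depending only on $p$,
\begin{equation}\label{eq:order}
M_p(N,L)\asymp m^{-p}\,(1+L/N)^{-3/2}\,\Lambda_N^L .
\end{equation}
\end{thm}

\begin{cor}\label{cor:cos}
For all $N$ above an absolute constant, the following hold.
\begin{enumerate}
\item[(a)] The average cosine similarity satisfies \eqref{eq:cos}.
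\item[(b)] For fixed $N$ and fixed $\theta_0\in(0,\pi]$, we have $1-\E\cos\theta_L\asymp L^{-3/2}\Lambda_N^L$ as $L\to\infty$. The same holds for $\E\theta_L^p$ if $p>1/2$ and $N\ge N_*(p)$.
\item[(c)] Conditionally on both signals in layer $L$ being nonzero, (a) and (b) hold with $\Lambda_N$ replaced by $\Lambda_N/(1-2^{-N})$.
\end{enumerate}
\end{cor}

For $1\ll L\ll N$, formula \eqref{eq:cos} reduces to the mean field value $9\pi^2/(2L^2)$. For $1\ll N\ll L$, however large $L$ is, it becomes
\[
1-\E\cos\theta_L\sim\frac{9\pi^{7/2}}{16}\,N^{-1/2}L^{-3/2}\Lambda_N^L .
\]
The rate $-\log\Lambda_N\approx1/(4N)$ is one eighth of the rate $2/N$ in \cite{jn}. The two are compatible, because \cite{jn} follows the logarithm of the angle. Our rate is the same for all $p>1/2$, which indicates that the same rare networks dominate all these moments. They are the networks whose angle is still of order $1/N$.

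\begin{cor}\label{cor:tail}
Fix $\theta_0\in(0,\pi]$ and $x>0$. If $N\to\infty$ and $L/N\to\infty$ at arbitrary speeds, then
\[
\Prob\Big(\theta_L>\frac{3\pi x}N\Big)\sim\frac12\Big(\frac NL\Big)^{3/2}\Lambda_N^L\int_x^\infty y^{-3/2}e^{-y/2}\cK_0(y/2)\,dy,
\]
where $\cK_\nu$ is the modified Bessel function of the second kind.
\end{cor}

\section{Limits of the moment formula}

Theorem~\ref{thm:main} excludes low moments and very narrow networks. In both cases the exponential rate can be different. The logarithm in the error term is also necessary.

\begin{prop}\label{prop:sharp}
Fix $\theta_0\in(0,\pi/2]$.
\begin{enumerate}
\item[(a)] For $0<p<1/2$ and each fixed $N\ge N_*(p)$, we have $\E\theta_L^p\asymp(\E R^p)^L$ as $L\to\infty$, and $\E R^p>\Lambda_N$.
\item[(b)] For $N=2$, we have $\E\theta_L\ge4^{-L}\theta_0$, whereas $\Lambda_2=\Gamma(3/4)^2/(4\sqrt\pi)<1/4$.
\item[(c)] For $p>1/2$, as $L\to\infty$,
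\[
\lim_{N\to\infty}\frac{\E\theta_L^p}{M_p(N,L)}=1-\Big(\frac{3p}2+o(1)\Big)\frac{\log L}L .
\]
\end{enumerate}
\end{prop}

\section{Discussion}

We have extended the one-layer analysis of \cite{bd} to a formula for the average cosine similarity at every depth. It connects the polynomial decay of mean field theory with an exponential decay whose rate is exact at finite width. None of these quantities depends on the weight variances, so rescaling Gaussian weights cannot delay the alignment.

Our results concern two inputs and zero biases. For unequal widths we prove only an upper bound, \eqref{eq:unequal} below. We have not computed the threshold $N_*$. The smallest width from which the rate equals $\Lambda_N$ remains to be found.

\begin{thebibliography}{99}\small
\bibitem{agresti} A.~Agresti. On the extinction times of varying and random environment branching processes. \emph{J. Appl. Probab.} 12, 1975.
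\bibitem{bks} O.~Barndorff-Nielsen, J.~Kent, and M.~S{\o}rensen. Normal variance-mean mixtures and $z$ distributions. \emph{Int. Stat. Rev.} 50, 1982.
\bibitem{bougerol} P.~Bougerol. Th\'eor\`eme central limite local sur certains groupes de Lie. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 14, 1981.
\bibitem{bgw} S.~Buchanan, D.~Gilboa, and J.~Wright. Deep networks and the multiple manifold problem. \emph{ICLR}, 2021. arXiv:2008.11245.
\bibitem{bd} R.~Burkholz and A.~Dubatovka. Initialization of ReLUs for dynamical isometry. \emph{NeurIPS}, 2019. arXiv:1806.06362.
\bibitem{cho} Y.~Cho and L.~K. Saul. Kernel methods for deep learning. \emph{NeurIPS}, 2009.
\bibitem{cmy} A.~Comtet, C.~Monthus, and M.~Yor. Exponential functionals of Brownian motion and disordered systems. \emph{J. Appl. Probab.} 35, 1998.
\bibitem{gkv} J.~Geiger, G.~Kersting, and V.~A. Vatutin. Limit theorems for subcritical branching processes in random environment. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 39, 2003.
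\bibitem{gr} I.~S. Gradshteyn and I.~M. Ryzhik. \emph{Table of Integrals, Series, and Products}. 7th edition, Academic Press, 2007.
\bibitem{haninnica} B.~Hanin and M.~Nica. Products of many large random matrices and gradients in deep neural networks. \emph{Comm. Math. Phys.} 376, 2020.
\bibitem{hayou} S.~Hayou, A.~Doucet, and J.~Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
\bibitem{he} K.~He, X.~Zhang, S.~Ren, and J.~Sun. Delving deep into rectifiers: Surpassing human-level performance on ImageNet classification. \emph{ICCV}, 2015.
\bibitem{jn} C.~Jakub and M.~Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{linica} M.~B. Li and M.~Nica. Differential equation scaling limits of shaped and unshaped neural networks. \emph{Trans. Mach. Learn. Res.}, 2024.
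\bibitem{lnr} M.~B. Li, M.~Nica, and D.~M. Roy. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. \emph{NeurIPS}, 2022.
\bibitem{my} H.~Matsumoto and M.~Yor. Exponential functionals of Brownian motion, I: Probability laws at fixed time. \emph{Probab. Surveys} 2, 2005.
\bibitem{mp} S.~Matzberger and J.~Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
\bibitem{pps} S.~Palau, J.~C. Pardo, and C.~Smadi. Asymptotic behaviour of exponential functionals of L\'evy processes with applications to random processes in random environment. \emph{ALEA} 13, 2016.
\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, and S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem{schoenholz} S.~S. Schoenholz, J.~Gilmer, S.~Ganguli, and J.~Sohl-Dickstein. Deep information propagation. \emph{ICLR}, 2017.
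\bibitem{zvp} J.~A. Zavatone-Veth and C.~Pehlevan. Exact marginal prior distributions of finite Bayesian neural networks. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section*{Supplementary material}

Constants $c,C>0$ may change from line to line. They may depend on $b$ or $p$. Unless stated otherwise, they do not depend on the width, the depth, the angle or $\delta$. The width is assumed to be large in terms of $b$ or $p$.

\section{Proof of Proposition~\ref{prop:clock}}

For $k\ge2$, put $\alpha_k=k/2-1/4$ and
\[
q_k=\frac{\Gamma(\alpha_k)^2}{\Gamma(\alpha_k+1/4)\,\Gamma(\alpha_k-1/4)} .
\]
Log-convexity of $\Gamma$ gives $0<q_k<1$, and Stirling's formula gives $q_k=1-1/(8k)+O(k^{-2})$. The variable $K$ is binomial with parameters $N$ and $1/2$. By Taylor expansion around $N/2$ and Hoeffding's inequality,
\[
\E[K^{-1};K\ge2]=2/N+O(N^{-2}),\qquad \E[K^{-r};K\ge2]=O(N^{-r}).
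\]
As $\Lambda=\E[q_K;K\ge2]$, the expansion in \eqref{eq:Lambda} follows.

The moments of chi variables and the product formula for $\Gamma$ give, for real $\xi$,
\[
\E\big[R^{1/2+i\xi}\mid K=k\big]=\frac{|\Gamma(\alpha_k+i\xi/2)|^2}{\Gamma(\frac k2)\Gamma(\frac{k-1}2)}
=q_k\prod_{j\ge0}\Big(1+\frac{\xi^2}{(k-\frac12+2j)^2}\Big)^{-1}.
\]
Let $\Prob(\hat K=k)=\Prob(K=k)q_k/\Lambda$ for $2\le k\le N$. With independent standard exponential variables $E_j$, independent of $\hat K$, define
\[
\tau=\sum_{j\ge0}\frac{E_j}{(\hat K-\frac12+2j)^2}.
\]
Then $\E[R^{1/2+i\xi};R>0]=\Lambda\E e^{-\xi^2\tau}=\Lambda\E e^{i\xi B_\tau}$. Hence, under the probability measure with density $R^{1/2}/\Lambda$, the variable $\log R$ has the law of $B_\tau$. This is \eqref{eq:sub}.

Given $\hat K=k$, the mean of $\tau$ is $1/(2k)+O(k^{-2})$. By the Marcinkiewicz--Zygmund and Minkowski inequalities, its centered $L^r$ norm is at most
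\[
C_r\Big(\sum_j(k-\tfrac12+2j)^{-4}\Big)^{1/2}=O(k^{-3/2}).
\]
Since $q_k/\Lambda=1+O(1/k)$, the two estimates for $K$ above also hold for $\hat K$. Hoeffding's inequality also gives $\|N/(2\hat K)-1\|_r=O(N^{-1/2})$. This proves the first two estimates for $\tau$. The third follows from $N\tau\ge(E_0+\dots+E_{N-1})/(9N)$. Finally, $\hat K\ge2$ and $2<9/4$ imply
\[
\E e^{2\tau}\le\prod_{j\ge0}\big(1-2(\tfrac32+2j)^{-2}\big)^{-1}<\infty. \tag*{$\square$}
\]

\section{Proof of Proposition~\ref{prop:compare}}

Let $\cF(b)$ be the class of $C^3$ functions $G:(0,\infty)\to(0,\infty)$ with
\[
|D^jG|\le bG\quad(j=1,2,3),\qquad G(r\theta)\le N^b\max\{1,r^{4/5}\}\,G(\theta)\quad(r,\theta>0).
\]
For such $G$, the function $\log G$ is $b$-Lipschitz in $\log\theta$. Thus $y\mapsto G(\theta e^y)/G(\theta)$ has bounded $C^3$ norm on each compact set, uniformly in $\theta$ and $N$.

\subsection{One layer of the network}

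The next lemma separates the linear fluctuations from the mean field contraction. The factor $\theta$ in its error is essential, since the angle becomes arbitrarily small at fixed $N$.

\begin{lem}\label{lem:layer}
For $G\in\cF(b)$ and $0<\theta\le\pi/2$,
\[
PG(\theta)-\E G(R\theta)=G(\psi(\theta))-G(\theta)+O(\theta/N)\,G(\theta).
\]
\end{lem}

\begin{proof}
Put $\varepsilon=\tan(\theta/2)\le1$. By \eqref{eq:step}, $\theta_1$ is the angle between $\mathbf x_\pm=\phi(\mathbf g\pm\varepsilon\mathbf h)$. Write $\mathbf x_\pm=\mathbf u\pm\varepsilon\mathbf v$. We say that neuron $i$ \emph{splits} if $|g_i|<\varepsilon|h_i|$. This event has probability $\theta/\pi$ and is independent of $\varrho_i^2=g_i^2+h_i^2$. If $i$ does not split, then $(u_i,v_i)=\mathbf 1_{g_i>0}(g_i,h_i)$. In all cases, $\phi(g_i)\le u_i\le|g_i|+|h_i|$ and $|v_i|\le|h_i|$. The vectors
\[
\zeta_i^\theta=2(u_i^2,u_iv_i,v_i^2),\qquad \zeta_i^0=2\cdot\mathbf 1_{g_i>0}\,(g_i^2,g_ih_i,h_i^2)
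\]
therefore satisfy
\begin{equation}\label{eq:couple}
|\zeta_i^\theta|+|\zeta_i^0|\le C\varrho_i^2,\qquad|\zeta_i^\theta-\zeta_i^0|\le C\varrho_i^2\,\mathbf 1_{i\text{ splits}}.
\end{equation}
We have $2\E x_{\pm,i}^2=1+\varepsilon^2$ and $2\E x_{+,i}x_{-,i}=(1+\varepsilon^2)\cos\psi(\theta)$. Hence the means are
\[
e_\theta=\E\zeta_i^\theta=\Big(\frac{1+\cos\psi(\theta)}{1+\cos\theta},\,0,\,\frac{1-\cos\psi(\theta)}{1-\cos\theta}\Big),\qquad e_0=(1,0,1).
\]
By \eqref{eq:psi}, $\theta\mapsto e_\theta$ is smooth on $[0,\pi/2]$. For $\vartheta\in\{0,\theta\}$, let $\tilde\zeta_i^\vartheta=\zeta_i^\vartheta-e_\vartheta$ and $Y^\vartheta=N^{-1}\sum_i\tilde\zeta_i^\vartheta$. Define
\[
H(\vartheta,z)=\frac1\vartheta\arctan\frac{2\tan(\vartheta/2)\sqrt{z_1z_3-z_2^2}}{z_1-\tan^2(\vartheta/2)\,z_3},\qquad H(0,z)=\frac{\sqrt{z_1z_3-z_2^2}}{z_1}.
\]
Whenever the denominators are positive, $\theta_1=\theta H(\theta,e_\theta+Y^\theta)$ and $R=H(0,e_0+Y^0)$. Also $\theta H(\theta,e_\theta)=\psi(\theta)$ and $H(0,e_0)=1$. At $z=e_\vartheta$, the denominator is at least $1/\pi$ and the radicand is bounded away from zero. So there is an absolute $c_0>0$ such that both stay positive, and $H(\vartheta,e_\vartheta+y)$ is smooth and positive, for $0\le\vartheta\le\pi/2$ and $|y|\le2c_0$. Fix a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\{|y|\le c_0\}$ and is supported in $\{|y|<2c_0\}$.

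\emph{Small fluctuations.} For $0\le\vartheta\le\theta$, put
\[
f_\vartheta(y)=\chi(y)\,G\big(\theta H(\vartheta,e_\vartheta+y)\big)/G(\theta).
\]
Its derivatives in $(\vartheta,y)$ up to order three are bounded. Thus $\|f_0\|_{C^2}\le C$ and $\|f_\theta-f_0\|_{C^2}\le C\theta$. Since $Y^\theta$ is centered and $\E|Y^\theta|^2\le C/N$, Taylor's formula gives
\[
\E f_\theta(Y^\theta)-\E f_0(Y^\theta)=G(\psi(\theta))/G(\theta)-1+O(\theta/N).
\]
Following Lindeberg's method, we now replace $\tilde\zeta_i^\theta$ by $\tilde\zeta_i^0$ one index at a time. Let $W$ be the contribution of the other indices, which is independent of neuron $i$. The function $\zeta\mapsto f_0(W+\zeta/N)-\nabla f_0(W)\cdot\zeta/N$ has gradient at most $C|\zeta|/N^2$. The subtracted term has mean zero for both summands. By \eqref{eq:couple}, one replacement changes the expectation by at most
\[
CN^{-2}\,\E\big[|\tilde\zeta_i^\theta-\tilde\zeta_i^0|\,(|\tilde\zeta_i^\theta|+|\tilde\zeta_i^0|)\big]\le C\theta N^{-2}.
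\]
Hence $\E f_0(Y^\theta)-\E f_0(Y^0)=O(\theta/N)$.

\emph{Large fluctuations.} It remains to prove $\E|\Delta|=O(\theta/N)$ for
\[
\Delta=\big[G(\theta_1)(1-\chi(Y^\theta))-G(R\theta)(1-\chi(Y^0))\big]/G(\theta).
\]
This variable vanishes outside $\mathcal B=\{\max(|Y^\theta|,|Y^0|)>c_0\}$. Bernstein's inequality and \eqref{eq:couple} give $\Prob(\mathcal B)\le Ce^{-cN}$. The same bound holds given that $i$ splits, because this does not change the joint law of $\varrho_i$ and the other neurons.

Let $g_{(2)}$ be the second smallest of $|g_1|,\dots,|g_N|$, and put $V=1+|\mathbf h|/g_{(2)}$. We claim that
\begin{equation}\label{eq:V}
R\le V,\qquad\theta_1\le C\theta V.
\end{equation}
If $K\ge2$, then $|\mathbf g_I|\ge g_{(2)}$, which gives the first bound. If $\theta_1>0$, at least two neurons have $u_i>0$, and one of them has $|g_i|\ge g_{(2)}$. If this $g_i$ is positive, then $|\mathbf u|\ge g_{(2)}$ and
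\[
\sin\theta_1\le\frac{|\mathbf x_+-\mathbf x_-|}{\max|\mathbf x_\pm|}\le\frac{2\varepsilon|\mathbf h|}{|\mathbf u|}\le2\varepsilon V.
\]
Otherwise $i$ splits, so $\varepsilon V\ge1$ and the bound follows from $\theta_1\le\pi/2$. This proves \eqref{eq:V}, and with it $|\Delta|\le CN^bV^{4/5}$.

Since $\Prob(g_{(2)}<x)\le N^2x^2$, we have $\E V^{19/10}\le N^C$. Since $g_{(2)}\ge\min_{j\ne i}|g_j|$ and $|h_i|\le\varrho_i$, we also have $\E[V^{9/10}\mid i\text{ splits}]\le N^C$. A union bound and H\"older's inequality give
\[
\E[|\Delta|;\text{ some neuron splits}]\le CN^b\,\frac\theta\pi\sum_{i=1}^N\E[V^{4/5}\mathbf 1_{\mathcal B}\mid i\text{ splits}]\le\theta N^Ce^{-cN}.
\]

Suppose that no neuron splits. If $K\le1$, then $\theta_1=R=0$ and $\Delta=0$. Let $K\ge2$. We have $Y^\theta-Y^0=e_0-e_\theta$, so $|\chi(Y^\theta)-\chi(Y^0)|\le C\theta$. If $\varepsilon V\le1/2$, then
\[
\theta_1=\arctan\frac{2\varepsilon R}{1-\varepsilon^2|\mathbf h_I|^2/|\mathbf g_I|^2},\qquad\text{so}\qquad\Big|\log\frac{\theta_1}{R\theta}\Big|\le C\theta^2V^2 .
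\]
It follows that $|G(\theta_1)-G(R\theta)|\le C\theta V\,G(R\theta)$ and $|\Delta|\le CN^b\theta V^{9/5}$. If $\varepsilon V>1/2$, the last bound follows directly from $|\Delta|\le CN^bV^{4/5}$. By H\"older's inequality, the event that no neuron splits also contributes at most $\theta N^Ce^{-cN}=O(\theta/N)$.
\end{proof}

\subsection{One step of the solvable operator}

\begin{lem}\label{lem:taylor}
Put $\mathcal E(y,j)=(1+j+e^y)^{21/20}(e^{-y/2}+e^{3y/10})$. Let $\Phi$ be a $C^2$ function on $\R\times(0,\infty)$ with $|\Phi|\le N^{C}\mathcal E$, whose $C^2$ norm on $\{|y|\le1,\ |j-\beta|\le\beta/2\}$ is at most $C$. Then
\[
\E\,\Phi(B_\tau,\kappa A_\tau)=\Phi(0,\beta)+O(1/N).
\]
\end{lem}

\begin{proof}
Write $J=\kappa A_\tau$ and $B^*=\max_{t\le\tau}|B_t|$. For $q\ge1$ and real $a$, Jensen's inequality gives
\[
\E[A_t^qe^{aB_t}]\le t^{q-1}\int_0^t\E e^{qB_s+aB_t}\,ds\le t^q\exp\big(t\max\{(q+a)^2,a^2\}\big).
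\]
For $q=1.01\cdot21/20$ and $a\in\{-0.505,\,0.303\}$, the maximum is less than $1.9$. Together with $\E e^{2\tau}\le C$, this yields $\E\,\mathcal E(B_\tau,J)^{1.01}\le CN^2$.

By Proposition~\ref{prop:clock} and Brownian scaling, $\|N\tau-1\|_r+\|B^*\|_r=O(N^{-1/2})$ for every $r$. So the event $\{|N\tau-1|\le1/10,\ B^*\le1/10\}$ fails with probability $O(N^{-r})$ for every $r$. On this event, $|J-\beta|\le\beta/2$ and $|J-\beta|\le C(|N\tau-1|+B^*)$. The remainder
\[
\Phi(B_\tau,J)-\Phi(0,\beta)-\nabla\Phi(0,\beta)\cdot(B_\tau,J-\beta)
\]
is thus bounded by $C(|N\tau-1|+B^*)^2$ on the event, and by $CN^C\mathcal E(B_\tau,J)$ off it. By H\"older's inequality, its mean is $O(1/N)$. Finally, $\E B_\tau=0$ and $\E J=\beta N\,\E(e^\tau-1)=\beta+O(1/N)$.
\end{proof}

\begin{lem}\label{lem:diff}
Let $\omega$ be a fixed smooth function on $[0,\infty)$ that is bounded above and away from zero, with $\omega'$ and $D^j\omega$ bounded for $j\le3$. Put $\mu=\theta/(1+\beta\theta)$ and $\psi=\psi(\theta)$. For $G\in\cF(b)$, $\delta,\delta'\in[0,1/20]$ and $0<\theta\le\pi/2$,
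\begin{equation}\label{eq:diff}
P_\delta(\omega G)(\theta)-\omega(\theta)Q_{\delta'}G(\theta)=(1+\beta\theta)^\delta\omega(\psi)G(\psi)-(1+\beta\theta)^{\delta'}\omega(\theta)G(\mu)+O(\theta/N)\,G(\theta).
\end{equation}
The implied constant depends only on $b$ and $\omega$.
\end{lem}

\begin{proof}
The function $\omega G$ belongs to $\cF(b')$ for some $b'$ depending on $b$ and $\omega$. Let
\[
S=\E(\omega G)(R\theta)-(\omega G)(\theta).
\]
Apply \eqref{eq:sub} and Lemma~\ref{lem:taylor} with $\Phi(y,j)=e^{-y/2}(\omega G)(\theta e^y)/G(\theta)$. As $\Lambda=1+O(1/N)$, we get $S=O(1/N)G(\theta)$. Since $(1+\beta\theta)^\delta=1+O(\theta)$, Lemma~\ref{lem:layer} then gives
\begin{equation}\label{eq:Pexp}
P_\delta(\omega G)(\theta)=(1+\beta\theta)^\delta\omega(\psi)G(\psi)+S+O(\theta/N)G(\theta).
\end{equation}

Next, put $f(y)=G(\theta e^y)/G(\theta)$ and, for $0\le u\le\theta$,
\[
\Psi(u,y,j)=\omega(u)(1+uj)^{\delta'}f\big(y-\log(1+uj)\big)-\omega(ue^y)f(y).
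\]
We have $\Psi(0,y,j)=0$. The definition of $\cF(b)$ implies
\[
|\partial_u\Psi|\le CN^b(1+j+e^y)^{21/20}(1+e^{4y/5}).
\]
On the box of Lemma~\ref{lem:taylor}, the $C^2$ norm of $\partial_u\Psi$ in $(y,j)$ is bounded, since it involves at most three derivatives of $f$ on a compact set. That lemma therefore applies to
\[
\Phi(y,j)=\frac{e^{-y/2}}\theta\,\Psi(\theta,y,j)=\frac{e^{-y/2}}\theta\int_0^\theta\partial_u\Psi\,du .
\]
By \eqref{eq:sub}, $\Lambda\theta G(\theta)\,\E\Phi(B_\tau,\kappa A_\tau)=\omega(\theta)Q_{\delta'}G(\theta)-\E(\omega G)(R\theta)$. Consequently,
\[
\omega(\theta)Q_{\delta'}G(\theta)=(1+\beta\theta)^{\delta'}\omega(\theta)G(\mu)+S+O(\theta/N)G(\theta).
\]
Subtracting this from \eqref{eq:Pexp} proves the lemma.
\end{proof}

\subsection{Iteration}

Let $F$ be $b$-admissible. We first show that all $Q_\delta^nF$, for $n\ge0$ and $0\le\delta\le1/20$, lie in one class $\cF(b')$, with $b'$ depending only on $b$. By \eqref{eq:Qn}, they are positive mixtures of the functions
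\[
\theta\mapsto(1+a\theta)^\delta F\Big(\frac{u\theta}{1+a\theta}\Big),\qquad a\ge0,\ u>0.
\]
These functions are nondecreasing. Replacing $\theta$ by $r\theta$, $r\ge1$, multiplies them by at most $N^br^{3/4+\delta}\le N^br^{4/5}$. They satisfy the derivative bounds uniformly, because $|D^j\log(1+a\theta)|\le1$ for $j=1,2,3$. The mixtures are finite, by induction on $n$ and Lemma~\ref{lem:diff}. They inherit the defining inequalities by dominated convergence.

On $(0,\pi/2]$ we have $\theta-\psi\ge c\theta^2$ and $|\log(\psi/\mu)|\le C\theta^2$. Hence $|\log(G(\psi)/G(\mu))|\le Cb'\theta^2$ for $G\in\cF(b')$. Let $w(\theta)=\exp(\gamma\theta/(1+\theta))$, so that $\log(w(\theta)/w(\psi))\ge c\gamma\theta^2$. We fix $\gamma$, depending only on $b'$, so large that
\[
w(\psi)G(\psi)\le w(\theta)G(\mu),\qquad G(\psi)/w(\psi)\ge G(\mu)/w(\theta).
\]
Now apply \eqref{eq:diff} with $\omega=w$ and exponents $(\delta,\delta+\eta)$, and with $\omega=1/w$ and exponents $(\delta+\eta,\delta)$. We have $(1+\beta\theta)^\eta-1\ge c\eta\theta$ and $G(\mu)\ge cG(\theta)$. So the difference of the two main terms is at most $-c\eta\theta G(\theta)$ in the first case, and at least $c\eta\theta G(\theta)$ in the second. It dominates the error if $\eta=C/N$ with $C$ large. For $N$ so large that $\eta\le1/40$, we obtain
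\begin{equation}\label{eq:onestep}
P_\delta(wG)\le w\,Q_{\delta+\eta}G,\qquad P_{\delta+\eta}(G/w)\ge(Q_\delta G)/w\qquad\text{on }[0,\pi/2].
\end{equation}
The operators $P_\delta$ preserve order and only use values on $[0,\pi/2]$. Induction therefore gives
\[
P_\delta^n(wF)\le w\,Q_{\delta+\eta}^nF,\qquad P_{\delta+\eta}^n(F/w)\ge(Q_\delta^nF)/w .
\]
Since $1\le w(\theta)\le e^{\gamma\theta}$, Proposition~\ref{prop:compare} follows. \hfill$\square$

\medskip
For $G(\theta)=\theta^{1/2}$ we have $Q_\eta G\le\Lambda G$, and $w$ does not depend on $N$. Thus \eqref{eq:onestep} also applies layer by layer to arbitrary widths $N_1,\dots,N_L$ above an absolute constant. For $\theta_0\le\pi/2$, it gives
\begin{equation}\label{eq:unequal}
\E\,\theta_L^{1/2}\le C\,\theta_0^{1/2}\prod_{l=1}^L\Lambda_{N_l}.
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

\subsection{The Brownian functional}

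We use the classical spectral formula for Brownian motion in an exponential potential \cite{cmy,my}. In our normalization, it states that $\E[f(x+B_t)\exp(-e^xA_t)]=\int_\R k_t(x,y)f(y)\,dy$ for measurable $f\ge0$, where
\[
k_t(x,y)=\frac4{\pi^2}\int_0^\infty e^{-t\xi^2}\,\cK_{2i\xi}(2e^{x/2})\,\cK_{2i\xi}(2e^{y/2})\,\xi\sinh(2\pi\xi)\,d\xi .
\]
We also use $\int_\R e^{ax}\cK_{2i\xi}(2e^{x/2})\,dx=\frac12|\Gamma(a+i\xi)|^2$ for $a>0$ \cite[6.561.16]{gr}. Let $a,a'>0$ and $q=a+a'$. Take $f(y)=e^{ay}$, multiply by $e^{a'x}$, and integrate over $x$. Fubini's theorem applies because $|\cK_{2i\xi}|\le\cK_0$. We obtain
\begin{equation}\label{eq:I}
I_t(a,a'):=\E[e^{aB_t}A_t^{-q}]=\frac1{\pi^2\Gamma(q)}\int_0^\infty e^{-t\xi^2}\,|\Gamma(a+i\xi)\Gamma(a'+i\xi)|^2\,\xi\sinh(2\pi\xi)\,d\xi .
\end{equation}
For $n\ge1$, define $m_n=\min\{n,N\}$, $d_n=(1+n/N)^{-3/2}\Lambda^n$, and
\[
Z_n(a,a')=\Lambda^n\,\E\big[e^{aB_{T_n}}(\kappa A_{T_n})^{-q}\big].
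\]

\begin{lem}\label{lem:Z}
Uniformly for $n\ge1$ and $(a,a')$ in a compact subset of $(0,\infty)^2$,
\[
Z_n(a,a')=\Lambda^n\kappa^{-q}I_{n/N}(a,a')\,(1+O(1/N))\asymp m_n^{-q}d_n .
\]
\end{lem}

\begin{proof}
By Stirling's formula, the factor multiplying $e^{-t\xi^2}$ in \eqref{eq:I} is $\asymp\xi^2(1+\xi)^{2q-3}$. Hence
\begin{equation}\label{eq:Ibounds}
|t^j\partial_t^jI_t|\asymp t^{-q}(1+t)^{q-3/2},\qquad j=0,1,2.
\end{equation}
Put $t=n/N$ and $U=T_n/t$. Taylor's formula and \eqref{eq:Ibounds} give
\[
|I_{T_n}-I_t-(U-1)\,t\partial_tI_t|\le CI_t\,(U-1)^2(U^C+U^{-C}).
\]
The variable $U$ is an average of copies of $N\tau$. By Proposition~\ref{prop:clock} and Jensen's inequality, $\E U=1+O(1/N)$, $\|U-1\|_4^2=O(1/N)$, and $\E U^{\pm2C}=O(1)$. The Cauchy--Schwarz inequality yields $\E I_{T_n}=I_t(1+O(1/N))$. The order of magnitude follows from \eqref{eq:Ibounds}, since $(1+t)/(Nt)=1/n+1/N\asymp1/m_n$.
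\end{proof}

Fix $p>1/2$ and write $Z_n=Z_n(p-\frac12,\frac12)$. Since $|\Gamma(\frac12+i\xi)|^2=\pi/\cosh(\pi\xi)$, the lemma gives
\begin{equation}\label{eq:ZM}
Z_n=M_p(N,n)(1+O(1/N))\asymp m_n^{-p}d_n .
\end{equation}
This proves \eqref{eq:order}.

\subsection{Transfer to the network}

In Steps 1--4, all initial angles lie in $(0,\pi/2]$.

\paragraph{Step 1: an admissible substitute for $\theta^p$.}
Let $s=\min\{p,3/4\}$. If $p=s$, take $F(\theta)=\theta^p$. Otherwise, define $\nu$ by $\nu^{\min\{1,p-s\}}=N^{-p-1}$ and take
\[
F(\theta)=\theta^s\Big(\frac{\nu+\theta}{1+\nu\theta}\Big)^{p-s}.
\]
The fraction increases from $\nu$ to $1/\nu$, and its logarithm has uniformly bounded derivatives in $\log\theta$. So $F$ is $b$-admissible with $b$ depending only on $p$. We have $F(\theta)\ge c\theta^p$ on $(0,\pi/2]$. For $q=p-s>0$, we have $(\nu+\theta)^q-\theta^q\le C\nu^{\min\{1,q\}}(1+\theta^q)$ and $(1+\nu\theta)^{-q}\ge1-q\nu\theta$. Therefore
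\begin{equation}\label{eq:approx}
|F(\theta)-\theta^p|\le CN^{-p-1}(\theta^s+\theta^{p+1})\qquad\text{for all }\theta>0.
\end{equation}

\paragraph{Step 2: bounds up to constants.}
Let $\pi_r(\theta)=\theta^r$. For $r>1/2$ and $0\le\delta\le1/20$, formula \eqref{eq:Qn} gives
\begin{equation}\label{eq:Qpower}
Q_\delta^n\pi_r(\theta)=\Lambda^n\theta^r\,\E\big[e^{(r-1/2)B_T}(1+\kappa\theta A_T)^{\delta-r}\big]\le\theta^\delta Z_n(r-\tfrac12,\tfrac12-\delta).
\end{equation}
We use this for $r=s,p,p+1$. By \eqref{eq:approx} and Lemma~\ref{lem:Z}, $Q_\delta^nF\le Cm_n^\delta Z_n$. Since $m_n^\eta\le N^{C/N}\le C$, Proposition~\ref{prop:compare} then gives
\begin{equation}\label{eq:crude}
P_\delta^nF+Q_\delta^nF\le Cm_n^\delta Z_n,\qquad0\le\delta\le1/40.
\end{equation}
In particular,
\begin{equation}\label{eq:upper}
\E\theta_n^p\le Cm_n^{-p}d_n.
\end{equation}
As $p>1/2$ was arbitrary, we may also use \eqref{eq:upper} for the exponents $s$, $1$ and $p+1$. Together with \eqref{eq:approx} and \eqref{eq:Qpower}, this shows that $P^nF=P^n\pi_p+O(Z_n/N)$ and $Q^nF=Q^n\pi_p+O(Z_n/N)$. The inequalities $x^{-p}(1-p/x)\le(1+x)^{-p}\le x^{-p}$ imply
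\[
0\le Z_n-Q^n\pi_p(\theta)\le\frac p\theta\,Z_n(p-\tfrac12,\tfrac32)\le\frac{CZ_n}{m_n\theta}.
\]
For $m=1$, \eqref{eq:main} follows from \eqref{eq:upper}. By \eqref{eq:ZM}, it now suffices to prove for $m\ge2$ that
\begin{equation}\label{eq:goal}
|P^LF-Q^LF|\le CZ_L\,\frac{\log m}m .
\end{equation}

\paragraph{Step 3: small initial angles.}
Let $X$ be either $P$ or $Q$. The function $\delta\mapsto X_\delta^nF(\theta)$ is log-convex by H\"older's inequality. Here we use \eqref{eq:Qn} and $P_\delta^nF(\theta_0)=\E[F(\theta_n)\prod_{l<n}(1+\beta\theta_l)^\delta]$. We interpolate between $\delta=0$ and $\delta=1/40$. By \eqref{eq:crude} and the weighted inequality of arithmetic and geometric means,
\begin{align*}
X_\eta^nF&\le(X^nF)^{1-40\eta}(Cm_nZ_n)^{40\eta}\le(Cm_n)^{40\eta}(X^nF+40\eta Z_n)\\
&\le X^nF+CZ_n\frac{\log(2m_n)}N .
\end{align*}
Both inequalities of Proposition~\ref{prop:compare}, with $\delta=0$, now give
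\begin{equation}\label{eq:small}
|P^nF(\theta)-Q^nF(\theta)|\le CZ_n\Big(\theta+\frac{\log(2m_n)}N\Big).
\end{equation}

\paragraph{Step 4: the first layers.}
Let $k=\lfloor m/2\rfloor$ and $F_n=Q^nF$. For $L-k\le n\le L$, we have $m_n\asymp m$ and $Z_n\asymp Z_L$, because $\Lambda^{-k}\le C$. Differentiating \eqref{eq:Qn} and using that $F$ is nondecreasing, we find
\[
|DF_n(\theta)|\le b\Lambda^n\,\E\Big[\frac{e^{-B_T/2}}{\kappa\theta A_T}\,F\Big(\frac{e^{B_T}}{\kappa A_T}\Big)\Big]\le\frac{CZ_L}{m\theta}.
\]
The last step uses \eqref{eq:approx} and Lemma~\ref{lem:Z} with $a'=3/2$. Recall that $\psi\asymp\mu\asymp\theta$ and $|\log(\psi/\mu)|\le C\theta^2$. Lemma~\ref{lem:diff} with $\omega=1$ and $\delta=\delta'=0$ gives
\begin{equation}\label{eq:early}
|(P-Q)F_n(\theta)|\le|F_n(\psi)-F_n(\mu)|+CZ_L\theta/N\le CZ_L\theta/m.
\end{equation}
We insert \eqref{eq:small} and \eqref{eq:early} into the telescoping identity
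\[
P^LF-Q^LF=P^k\big(P^{L-k}F-Q^{L-k}F\big)+\sum_{l=0}^{k-1}P^l(P-Q)F_{L-l-1}.
\]
By \eqref{eq:upper} with exponent $1$, $\E\theta_l\le C/(1+l)$ for $0\le l\le N$. Hence
\[
|P^LF-Q^LF|\le CZ_L\Big(\frac1k+\frac{\log(2m)}N+\frac1m\sum_{l<k}\frac1{1+l}\Big),
\]
which proves \eqref{eq:goal}.

\paragraph{Step 5: obtuse input angles.}
Let $\theta_0\in(\pi/2,\pi]$. The case $L=1$ is trivial, since $M_p(N,1)\asymp1$. For $L\ge2$, condition on $\theta_1\in[0,\pi/2]$. The bounds already proved give
\[
\E[\theta_L^p\mid\theta_1]=M_p(N,L-1)\Big(1+O\Big(\frac{\log m}m+\min\Big\{1,\frac1{m\theta_1}\Big\}\Big)\Big).
\]
We have $\cos\psi(\theta_0)\le1/\pi<\cos1$. Chebyshev's inequality, applied to the scalar product and the squared norms of the vectors \eqref{eq:step}, gives $\Prob(\theta_1<1)\le C/N$. Finally, $M_p(N,L-1)=M_p(N,L)(1+O(1/m))$ by \eqref{eq:Lambda} and \eqref{eq:Ibounds}. Taking expectations completes the proof. \hfill$\square$

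\section{Proofs of the remaining statements}

\begin{proof}[Proof of Corollary~\ref{cor:cos}]
(a) We have $1-\cos\theta=\theta^2/2+O(\theta^4)$, and $\E\theta_L^4\le CM_2(N,L)/m^2$ by Theorem~\ref{thm:main}. Apply \eqref{eq:main} with $p=2$ and use $|\Gamma(\frac32+i\xi)|^2=(\xi^2+\frac14)\pi/\cosh(\pi\xi)$.

(b) The upper bound is part of Theorem~\ref{thm:main}. For the initial angle $\pi/2$, the error in \eqref{eq:main} is at most $1/2$ when $N$ is large and $L\ge N$. This gives the lower bound. From any $\theta_0\in(0,\pi]$, the first layer produces two nonzero signals with disjoint supports with positive probability. On that event $\theta_1=\pi/2$, so the lower bound holds with a constant depending on $N$ and $\theta_0$. The statement for the cosine follows from $1-\cos\theta\asymp\theta^2$.

(c) A nonzero signal survives a layer with probability $a=1-2^{-N}$, whatever the past. If two nonzero signals form the angle $\theta$, the probability that only the first survives is
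\[
2^{-N}\big(1-(1-\theta/\pi)^N\big)\le N2^{-N}\theta .
\]
Summing over the layer in which the second signal vanishes gives
\[
0\le1-a^{-L}\,\Prob(\text{both signals in layer $L$ are nonzero})\le N2^{-N}\sum_{l\ge1}a^{-l}\,\E\theta_{l-1}\le CN^22^{-N},
\]
because $\E\theta_l\le C\Lambda^l$ and $\Lambda/a\le1-c/N$. Since $\theta_L=0$ when a signal vanishes, conditioning divides the expectations by $a^L(1+O(N^22^{-N}))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Put $t=L/N$. Theorem~\ref{thm:main} and Laplace's method at $\xi=0$ give, for each integer $p\ge1$,
\[
t^{3/2}\Lambda^{-L}\,\E(\kappa\theta_L)^p\longrightarrow\frac{\sqrt\pi\,\Gamma(p-\frac12)^2}{2\,\Gamma(p)}=\frac12\int_0^\infty y^{p-3/2}e^{-y/2}\cK_0(y/2)\,dy .
\]
The last identity is \cite[6.621.3]{gr}. Thus all moments of the finite measures $t^{3/2}\Lambda^{-L}\,y\,\Prob(\kappa\theta_L\in dy)$ converge to those of $\frac12y^{-1/2}e^{-y/2}\cK_0(y/2)\,dy$. This limit has an exponential moment, so it is determined by its moments and the measures converge weakly. Now integrate $y^{-1}\mathbf 1_{y>x}$, which is bounded and continuous except at $x$.
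\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Here constants may depend on $N$ and $\theta_0$. By \eqref{eq:sub},
\[
\lambda:=\E R^p=\Lambda\,\E e^{(p-1/2)^2\tau}>\Lambda .
\]
The function $F=\pi_p$ is $1$-admissible. By \eqref{eq:Qn},
\[
Q_\delta^LF(\theta_0)=\theta_0^p\lambda^L\,\tilde\E(1+\kappa\theta_0A_T)^{\delta-p},
\]
where $\tilde\E$ refers to the probability measure with density proportional to $e^{(p-1/2)B_T}$. This is at most $C\lambda^L$ for $\delta\le p$. Under that measure and given $T$, the process $B$ on $[0,T]$ is a Brownian motion with drift $2p-1<0$, by the Cameron--Martin formula. So $A_T$ is stochastically dominated by an almost surely finite variable that does not depend on $L$. Hence $Q^LF(\theta_0)\ge c\lambda^L$.

Let $\delta_0=\min\{p/2,1/40\}$ and take $N$ so large that $\eta<\delta_0$. Proposition~\ref{prop:compare} gives $P^LF\le P_{\delta_0}^LF\le C\lambda^L$. Together with log-convexity, it also gives
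\[
c\lambda^L\le P_\eta^LF\le(P^LF)^{1-\eta/\delta_0}(C\lambda^L)^{\eta/\delta_0}.
\]
Thus $P^LF(\theta_0)\asymp\lambda^L$.

(b) Let $\varphi$ be the angle between the two pre-activation vectors in $\R^2$. For an independent standard Gaussian vector $\mathbf z\in\R^2$, the line orthogonal to $\mathbf z$ separates them with probability $\E\varphi/\pi$. This probability equals $\theta_0/\pi$, because $(\mathbf W^{(1)})^{T}\mathbf z$ is isotropic. Hence $\E\varphi=\theta_0$.

By sign symmetry, $4\E\theta_1$ is the expected sum of the four angles obtained by projecting both vectors onto each of the four quadrants. This sum is at least $\varphi$. Indeed, if the vectors lie in the same quadrant, that quadrant contributes $\varphi$. If they lie in adjacent quadrants, these contribute the two angles to the common half-axis. If they lie in opposite quadrants, each of the other two contributes $\pi/2$. So $\E\theta_1\ge\theta_0/4$, and we iterate. On the other hand, $\Lambda_2=q_2/4<1/4$.

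(c) For fixed $L$ and $N\to\infty$, the law of large numbers gives $\E\theta_L^p\to\psi^{\circ L}(\theta_0)^p$. Stirling's formula gives $M_p(N,L)\to(\beta L)^{-p}$. From \eqref{eq:psi}, $\psi(\theta)^2=\theta^2(1-2\beta\theta+O(\theta^3))$, and so
\[
1/\psi(\theta)=1/\theta+\beta+\tfrac32\beta^2\theta+O(\theta^2).
\]
Summing along the orbit gives the known expansion $1/\psi^{\circ L}(\theta_0)=\beta(L+\frac32\log L)+O(1)$; see also \cite{mp}. The claim follows.
\end{proof}

\end{document}
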